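# Tail-Free Priors Are Consistent in Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

A tail-free prior writes an unknown distribution as a product of conditional probabilities along an infinite tree, and draws these independently at the nodes. Such priors have been known to be weakly consistent since the 1960s. We study their consistency in total variation. On a tree of bounded degree, we prove that the posterior is consistent at every distribution in the Kullback–Leibler support, with no entropy condition. For a density on a balanced tree, it is consistent exactly when the density lies in the total variation support. In particular, the Pólya tree with parameters $a_m$ is consistent at every density if and only if $\sum_m 1/a_m<\infty$, which settles the canonical case of quadratic growth. Counterexamples show that neither bounded degree nor balance can be dropped.

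## 1 Introduction

When does a Bayesian learner who models a distribution by a tree of independent conditional probabilities recover it in total variation? The standard example is the Pólya tree on $[0,1)$. Each dyadic interval of depth $m$ passes a $\mathrm{Beta}(a_m,a_m)$ fraction of its mass to its left half. The resulting measure has a density if $\sum_m 1/a_m<\infty$ [13], and the customary choice is $a_m$ of order $m^2$ [7, 14].

Weak consistency is easy for such priors, because it involves finitely many nodes at a time. It says little about densities, which depend on all the nodes at once. The general theorems for total variation require prior mass near the truth in Kullback–Leibler (KL) divergence, together with a bound on the complexity of the prior. For Pólya trees they have led to the conditions $a_m=8^m$ [1] and $a_m=m^{3+\delta}$ [17], which exclude the customary choice.

We follow instead the analysis of conditional probability trees by Beygelzimer, Langford, Lifshits, Sorkin and Strehl [3]. They treat each node as a small estimation problem and bound the error of the product by adding node errors along a path. Our paths are infinite, and nearly all of their nodes have too little data to learn anything. The sum stays under control because of a fact about one node: for every prior and every sample size, the expected posterior error is at most a constant times a measure of the prior error.

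### 1.1 Main Results

Theorem 4 gives a condition, stated along paths, under which a tail-free posterior converges almost surely in total variation. The node priors are arbitrary and need not be conjugate or smooth. There are three consequences.

First, on a tree of bounded degree, KL support alone implies consistency. Among trees whose degree depends only on depth, this is true exactly when the degrees are bounded (Theorem 6).

Second, suppose that the true conditional probabilities are eventually bounded away from zero along almost every path. This holds for every density on a dyadic partition. Then the posterior is consistent if and only if the prior gives positive mass to every total variation ball around the truth (Theorem 8). Without balance, the equivalence fails (Claim 9).

Third, a Pólya tree is consistent at every density if $\sum_m1/a_m<\infty$, and at no density otherwise (Theorem 11). The density may be unbounded, may vanish, and may have infinite entropy. For quadratic $a_m$ and a positive Hölder density, the error after $n$ observations has exact order $(\log n)^{-1/2}$ (Theorem 12).

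### 1.2 Prior Work

Freedman [8] and Fabius [6] introduced tail-free priors and proved their weak consistency. Schwartz [16] showed that KL support gives weak consistency for general priors. Barron, Schervish and Wasserman [1] showed that it does not give consistency in total variation. They supplied an additional entropy condition and verified it for $a_m=8^m$; see also [9, Theorem 7.16]. Walker [17] reduced the requirement to $m^{3+\delta}$. Walker and Hjort [18] obtain results from KL support alone, but for modified posteriors and for Bayes estimators. Hjort [10] uses Pólya trees to illustrate these differences.

The closest work in method is that of Corrêa, Stern and Stern [5]. They use the product form of the Pólya tree posterior to prove KL and total variation consistency, under conditions on the parameters and on the true density. Castillo [4] obtains rates for Hölder densities with exponentially growing parameters. Beraha and Møller [2] prove consistency for trees of finite random depth. These results concern Beta splits. We know of no earlier theorem for general tail-free priors, and of no earlier proof for quadratic $a_m$.

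Two ingredients of our proof are old. Inequalities like Lemma 2 belong to the theory of the Hellinger process [12], and a related chain rule appears in [11]. We include a short proof of the form we need. Bounding the numerator and denominator of a posterior separately, as in Lemma 3, goes back to Schwartz [16].

### 1.3 Outline

Section 2 sets up the problem. Section 3 bounds the posterior error at a fixed sample size. Section 4 proves the consistency theorems and gives the counterexamples. Section 5 treats densities and Pólya trees.

## 2 Problem Setting

Fix an infinite rooted tree in which every node has between $2$ and $k$ children. The upper bound is lifted only in the second part of Theorem 6. The sample space is the set of infinite paths from the root. We identify a node $v$ with the set of paths through it, and these sets generate the $\sigma$-field. Write $|v|$ for the depth of $v$, $vj$ for its $j$th child, and $T(x)$ for the set of nodes on the path $x$. Nested partitions that generate the Borel sets of $\mathbb R^d$ fit this description, with each point sent to its sequence of cells.

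A family $\theta=(\theta_v)$, where $\theta_v$ is a probability vector on the children of $v$, defines a distribution $Q_\theta$ by $Q_\theta(vj)=Q_\theta(v)\theta_v(j)$. A *tail-free prior* is a product measure $\Pi=\bigotimes_v\pi_v$ on such families.

The observations $X_1,X_2,\ldots$ are independent draws from a distribution $P$. A node is *live* if $P(v)>0$, and then $p_v(j)=P(vj)/P(v)$. Sums over nodes range over live nodes. The posterior is computed one node at a time.

---

**Algorithm 1**: Tail-free posterior (node priors $\pi_v$, sample $X_1,\ldots,X_n$)

---

**foreach** node $v$ **do**

  Let $N_v$ be the number of observations in $v$.

**foreach** node $v$ **do**

  Set $\pi_v^n(dq)\propto\prod_j q(j)^{N_{vj}}\,\pi_v(dq)$, keeping $\pi_v$ if the normalizer is zero.

**return** $\Pi_n=\bigotimes_v\pi_v^n$

---

This is the standard version of the posterior [7, 9]. Let $d(P,Q)=\sup_A|P(A)-Q(A)|$. The posterior is *consistent at $P$* if

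$$\int d(P,Q_\theta)\,\Pi_n(d\theta)\to0\quad\text{almost surely.}$$

We say that $P$ is in the *TV support* if $\Pi\{d(P,Q_\theta)<\epsilon\}>0$ for all $\epsilon>0$. The *KL support* is defined in the same way with $\mathrm{KL}(P\|Q_\theta)$. If $P$ is in the TV support, any event of positive $P^n$-probability has positive probability under the prior mixture of the $Q_\theta^n$. All versions of the posterior then agree almost surely, so our positive results do not depend on the version.

The error at a node is measured by

$$h(p,q)=1-\sum_j\sqrt{p(j)q(j)}=\tfrac12\sum_j\left(\sqrt{p(j)}-\sqrt{q(j)}\right)^2 .$$

We use the standard facts that $\sqrt h$ is a metric and that

$$\tfrac18\|p-q\|_2^2\le h(p,q)\le\min\{1,\ \tfrac12\mathrm{KL}(p\|q),\ \tfrac12\|p-q\|_1\}.$$

If $\min_jp(j)\ge\kappa$, then also

$$h(p,q)\le\frac{\|p-q\|_2^2}{2\kappa},\qquad \min\{1,\mathrm{KL}(p\|q)\}\le\frac{32}{\kappa^2}h(p,q).\tag{1}$$

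For the second inequality, if $\|p-q\|_\infty\le\kappa/2$ the chi-squared bound gives $\mathrm{KL}(p\|q)\le2\|p-q\|_2^2/\kappa$. Otherwise $1\le4\|p-q\|_2^2/\kappa^2$.

Each live node has two prior errors and a posterior error:

$$r_v=\int\min\{1,\mathrm{KL}(p_v\|q)\}\,\pi_v(dq),\qquad s_v=\int h(p_v,q)\,\pi_v(dq),\qquad R_v=\int h(p_v,q)\,\pi^n_v(dq).$$

Note that $s_v\le r_v$. The letter $C$ denotes a constant that depends only on $k$ and may change between uses.

## 3 Posterior Error at a Given Sample Size

This section reduces the error of the posterior to errors at the nodes, and then analyzes one node.

### 3.1 Adding Errors Along a Path

Define

$$\eta_m=\mathbf E_{x\sim P}\min\Big\{1,\sum_{v\in T(x),\,|v|\ge m}r_v\Big\}.$$

The first theorem says that the nodes of depth $m$ or more cost $O(\eta_m)$, whatever the sample size.

**Theorem 1.** *For every tail-free prior, every $P$, and all $m,n\ge0$,*

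$$\mathbf E\int d(P,Q_\theta)^2\,\Pi_n(d\theta)\le12\sum_{|v|<m}P(v)\,\mathbf ER_v+C\eta_m .$$

*Proof.* We use Lemmas 2 and 3 below. Let $V_m$ consist of the live nodes $v$ with $|v|\ge m$ for which the sum of $r_u$, along the path from depth $m$ down to and including $v$, is at most $1$. On any path, the sum of $r_v$ over nodes of $V_m$ is at most the minimum in the definition of $\eta_m$. Hence

$$\sum_{v\in V_m}P(v)r_v\le\eta_m.\tag{2}$$

The paths that contain a node of depth at least $m$ outside $V_m$ have probability at most $\eta_m$. By Lemma 2 and Jensen's inequality,

$$\begin{aligned}\frac1{12}\int d(P,Q_\theta)^2\,\Pi_n(d\theta)&\le\mathbf E_{x\sim P}\min\Big\{1,\sum_{v\in T(x)}R_v\Big\}\\&\le\sum_{|v|<m}P(v)R_v+\sum_{v\in V_m}P(v)R_v+\eta_m.\end{aligned}\tag{3}$$

Given $N_v$, the counts at the children of $v$ are multinomial with parameter $p_v$. Lemma 3 therefore gives $\mathbf ER_v\le Cr_v$. Take expectations in (3) and apply (2). □

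The first lemma plays the role of Lemma 2 of [3]. It has no factor depending on the depth, and it holds in both directions.

**Lemma 2.** *Let $D(\theta)=\mathbf E_{x\sim P}\min\{1,\sum_{v\in T(x)}h(p_v,\theta_v)\}$. On any tree with finite degrees,*

$$\tfrac14D(\theta)\le d(P,Q_\theta)\le\sqrt{12D(\theta)}.$$

*Proof.* Write $Q=Q_\theta$, $D=D(\theta)$ and $d=d(P,Q)$. Draw $x\sim P$ and let $v_t$ be its node of depth $t$. Put $h_t=h(p_{v_t},\theta_{v_t})$ and $L_t=\sqrt{Q(v_t)/P(v_t)}$. Then $L_0=1$ and $L_{t+1}=L_t\rho$, where $\rho=\sqrt{\theta_{v_t}(j)/p_{v_t}(j)}$ and $j$ is the next step. Given $v_t$,

$$\mathbf E\rho=1-h_t,\qquad \mathbf E\rho^2\le1,\qquad\mathbf E(1-\rho)^2\le2h_t.$$

The quantity $\mathbf E(1-L_t^2)_+$ is the total variation distance on the nodes of depth $t$, and it increases to $d$.

For the upper bound let $\phi(y)=(1-y)_+^2$. If $y\ge1$, then $\phi(y\rho)\le(1-\rho)^2$. If $0\le y\le1$, then

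$$\mathbf E\phi(y\rho)\le\mathbf E\big((1-y)+y(1-\rho)\big)^2\le\phi(y)+2y(1-y)h_t+2y^2h_t.$$

In both cases the conditional expected increase of $\phi(L_t)$ is at most $2h_t$.

Let $\tau$ be the first $t$ with $h_0+\cdots+h_t>1$. This is a stopping time, so $\mathbf E\phi(L_{t\wedge\tau})\le2\mathbf E\sum_{s<\tau}h_s\le2D$. Since $\phi\le1$ and $\Pr(\tau<\infty)\le D$, we get $\mathbf E\phi(L_t)\le3D$. Now $(1-y^2)_+\le2\sqrt{\phi(y)}$ gives $d\le2\sqrt{3D}$.

For the lower bound, telescoping gives

$$\mathbf E\sum_{s<t}L_sh_s=1-\mathbf EL_t\le\mathbf E(1-L_t^2)_+\le d.$$

Let $A$ be the event that $L_t<1/2$ for some $t$. It is a disjoint union of nodes with $Q(v)\le P(v)/4$, so $P(A)\le4d/3$. Outside $A$ we have $\sum_sh_s\le2\sum_sL_sh_s$. Thus $D\le4d/3+2d\le4d$. □

### 3.2 Analysis of a Single Node

Let $p$ be a probability vector on at most $k$ symbols, and let $\pi$ be any prior on such vectors. Put $r=\int\min\{1,\mathrm{KL}(p\|q)\}\,\pi(dq)$. Draw $Y_1,\ldots,Y_N$ independently from $p$, with counts $N_j$ and empirical distribution $\hat p$. Let $R$ be the posterior mean of $h(p,q)$.

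A bound of the familiar form $\mathbf ER\le C(r+1/N)$ would not suffice, since its second term cannot be summed over the tree. Part (i) below removes that term. Part (ii) is used for almost sure convergence.

**Lemma 3.** *(i) For every $N\ge0$, $\mathbf ER\le Cr$.*

*(ii) There is a function $g\ge0$ on the symbols, depending only on $p$ and $\pi$, with $\mathbf Eg(Y_1)\le Cr$, such that for all $N\ge1$ and $t\ge0$,*

$$R\le C\Big(r+\frac tN+\|\hat p-p\|_1+\frac1N\sum_{i}g(Y_i)\Big)+W_t.$$

*Here $W_t\ge0$ is a function of the counts with $\mathbf EW_t\le Cre^{-t/2}$.*

*Proof.* If $N=0$, then $R\le r$. If $r\ge1/4$, then $R\le4r$ and we take $g=W_t=0$. Assume from now on that $N\ge1$ and $r<1/4$. Write $\ell(q)=\prod_iq(Y_i)/p(Y_i)$ and $Z=\int\ell\,d\pi$.

*The denominator.* By Markov's inequality, $G=\{q:\mathrm{KL}(p\|q)\le2r\}$ has prior mass at least $1/2$. For $p(j)>0$, let $\lambda(j)$ be the mean of $\ln(p(j)/q(j))$ under $\pi(\cdot\mid G)$. The integrand is bounded on $G$. Set $\lambda(j)=0$ for the other symbols, and let $\Lambda=\sum_i\lambda(Y_i)$. The definition of $G$ and Jensen's inequality give

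$$0\le\mathbf E\lambda(Y_1)\le2r,\qquad\mathbf Ee^{-\lambda(Y_1)}\le1,\qquad Z\ge\tfrac12e^{-\Lambda}.$$

The function $\psi(u)=u-1+e^{-u}$ satisfies $\psi(u)\ge\min\{u^2,|u|\}/e$. By the last display, $\mathbf E\psi(\lambda(Y_1))\le2r$ and $\mathbf E\psi(\Lambda)\le2Nr$. Put $\lambda'=\lambda\mathbf 1\{|\lambda|\le1\}$ and $g=|\lambda|\mathbf 1\{|\lambda|>1\}$. It follows that

$$\mathbf E\lambda'(Y_1)^2\le2er,\quad\mathbf Eg(Y_1)\le2er,\quad\mathbf E\lambda'(Y_1)\le8r,\quad\mathbf E[\Lambda;\Lambda>1]\le2eNr.\tag{4}$$

With $\xi_j=N_j-Np(j)$, we also have

$$\Lambda\le8Nr+\sum_j\lambda'(j)\xi_j+\sum_ig(Y_i).\tag{5}$$

*The numerator.* Let $U(q)=\max_j(\sqrt{N_j}-\sqrt{Nq(j)})^2$. The KL divergence between Bernoulli distributions with means $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$. So for a sample drawn from $q$, the Chernoff bound gives $\Pr_q(U(q)\ge u)\le2ke^{-u}$. Integrating,

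$$\mathbf E_q\big[e^{U(q)/2};\,U(q)\ge t\big]\le4ke^{-t/2}.$$

Define

$$W_t=2e\int h(p,q)\,\ell(q)\,e^{U(q)/2}\,\mathbf 1\{U(q)\ge t\}\,\pi(dq).$$

For any nonnegative function $F$ of the sample, $\mathbf E[\ell(q)F]\le\mathbf E_qF$. Hence $\mathbf EW_t\le8ek\,re^{-t/2}$.

If $U(q)\ge2(\Lambda-1)$, the posterior density $\ell(q)/Z$ is at most $2e\,\ell(q)e^{U(q)/2}$. So the vectors $q$ with $U(q)\ge\max\{t,2(\Lambda-1)\}$ contribute at most $W_t$ to $R$. For the remaining vectors we use the triangle inequality. With $\Gamma=Nh(p,\hat p)$, it gives

$$h(p,q)\le2h(p,\hat p)+2h(\hat p,q)\le\frac{2\Gamma+kU(q)}N.$$

Therefore $R\le W_t+(2\Gamma+kt+2k\Lambda_+)/N$. Together with (5) and $2\Gamma\le N\|\hat p-p\|_1$, this proves (ii).

*Proof of (i).* Take $t=0$. There are then no remaining vectors unless $\Lambda>1$, so

$$R\le W_0+\frac{2\Gamma+2k\Lambda}N\,\mathbf 1\{\Lambda>1\}.$$

By (4), it suffices to prove $\mathbf E[\Gamma;\Lambda>1]\le CNr$. Since $\Gamma\le kU(p)/2$, we have $\mathbf E\Gamma^2\le C$. This settles the case $Nr\ge1/16$.

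Suppose that $Nr<1/16$. If $\Lambda>1$, then by (5) either some observed symbol has $|\lambda|>1$, or $\sum_j\lambda'(j)\xi_j>1/2$. By Cauchy–Schwarz,

$$\mathbf 1\{\Lambda>1\}\le\sum_{j:|\lambda(j)|>1}N_j+4k\sum_j\lambda'(j)^2\xi_j^2.\tag{6}$$

We claim that for each symbol $j$, with $\nu=Np(j)$,

$$\mathbf E[\Gamma N_j]\le C\nu,\qquad\mathbf E[\Gamma\xi_j^2]\le C\nu.\tag{7}$$

For $\nu\ge1$ this follows from Cauchy–Schwarz, since $\mathbf EN_j^2\le2\nu^2$ and $\mathbf E\xi_j^4\le4\nu^2$. The case $\nu=0$ is trivial.

For $0<\nu<1$, observe that overwriting at most two observations moves the vector of square roots of the counts by at most $2$ in Euclidean norm. It therefore changes $\Gamma$ to at most $2\Gamma+4$. So $\mathbf E[\Gamma\mid Y_1=j]\le C$, and $\mathbf E[\Gamma\mid Y_1=Y_2=j]\le C$ when $N\ge2$. By symmetry,

$$\mathbf E[\Gamma N_j]\le C\nu,\qquad \mathbf E[\Gamma N_j(N_j-1)]\le C\nu^2.$$

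As $\xi_j^2\le N_j^2+\nu^2$, this proves (7).

Multiplying (6) by $\Gamma$ and using (7) and (4),

$$\mathbf E[\Gamma;\Lambda>1]\le CN\big(\mathbf Eg(Y_1)+\mathbf E\lambda'(Y_1)^2\big)\le CNr.\qquad\square$$

## 4 Consistency

We use three conditions on the pair $(\Pi,P)$.

- **(S)** For every live $v$, the vector $p_v$ lies in the topological support of $\pi_v$.
- **(K)** $\sum_{v\in T(x)}r_v<\infty$ for $P$-almost every $x$.
- **(H)** $\sum_{v\in T(x)}s_v<\infty$ for $P$-almost every $x$.

Condition (K) implies (H).

### 4.1 Almost Sure Convergence

**Theorem 4.** *If (S) and (K) hold, the posterior is consistent at $P$.*

*Proof.* By (K) and dominated convergence, $\eta_m\to0$. In view of (3), it suffices to show that almost surely $R_v\to0$ for each live $v$, and that for each $m$,

$$\limsup_{n\to\infty}\sum_{v\in V_m}P(v)R_v\le C\eta_m.\tag{8}$$

*A fixed node.* Let $\hat p_v(j)=N_{vj}/N_v$. Almost surely $N_v\to\infty$, $\hat p_v\to p_v$, and $\hat p_v$ vanishes wherever $p_v$ does. The posterior density is proportional to $\exp(-N_v\mathrm{KL}(\hat p_v\|q))$. Fix $\epsilon>0$. For large $n$, this divergence exceeds $\epsilon$ on $\{q:h(p_v,q)>\epsilon\}$, and is below $\epsilon/2$ on a fixed neighborhood of $p_v$. The neighborhood has positive prior mass by (S). Hence $R_v\to0$.

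*Splitting the sum in (8).* Set $\delta=n^{-1/4}$ and $t=4\ln n$. We may generate each observation from a uniform variable so that each node $v$ corresponds to an interval of length $P(v)$. The Dvoretzky–Kiefer–Wolfowitz inequality [15] states that an empirical distribution function deviates anywhere by more than $u$ with probability at most $2e^{-2nu^2}$. Take $u=\delta/2$ and apply Borel–Cantelli. Almost surely, for all large $n$,

$$|N_v/n-P(v)|\le\delta\quad\text{for every }v.$$

Assume this event. If $P(v)<2\delta$, then $P(v)R_v<2\delta$. Otherwise $P(v)/N_v\le2/n$, and for each child $j$,

$$P(v)|\hat p_v(j)-p_v(j)|\le|P(v)-N_v/n|+|N_{vj}/n-P(vj)|\le2\delta.$$

Apply Lemma 3(ii) at $v$. Let $g_v(x)$ be the value of its function $g$ on the step that $x$ takes at $v$, with $g_v(x)=0$ if $x\notin v$. Let $W_v$ be its term $W_t$, with $W_v=0$ if $N_v=0$. For $b=Cn^{-1/4}$, both cases give $P(v)R_v\le b+J_v$, where

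$$J_v=CP(v)r_v+\frac Cn\sum_{i=1}^ng_v(X_i)+P(v)W_v.$$

Consequently $P(v)R_v\le M_v+J_v$, where $M_v=\min\{P(v)R_v,b\}$.

*The terms $J_v$.* Sum over $V_m$. The first parts total at most $C\eta_m$ by (2). The function $\sum_{v\in V_m}g_v$ does not depend on $n$ and has mean at most $C\eta_m$. By the strong law, the total of the second parts converges to at most $C\eta_m$. The total of the third parts has mean at most $Cn^{-2}$, so it tends to zero almost surely.

*The terms $M_v$.* Here we do not condition on the event above. Fix $n$, and reveal the child counts node by node in breadth-first order. When $v$ is reached, $N_v$ is known and its child counts are conditionally multinomial with parameter $p_v$. Lemma 3(i) and the inequality $e^z\le1+2z$ on $[0,1]$ give

$$\mathbf E\big[e^{M_v/b}\mid\text{earlier counts}\big]\le\exp(CP(v)r_v/b).$$

By iteration, monotone convergence and (2),

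$$\mathbf E\exp\Big(\sum_{v\in V_m}M_v/b\Big)\le\exp(C\eta_m/b).$$

So $\sum_{v\in V_m}M_v\le C\eta_m+2b\ln n$, except with probability $n^{-2}$. Since $b\ln n\to0$, Borel–Cantelli completes the proof of (8). □

### 4.2 Kullback–Leibler Support

We now relate the path conditions to the support of the prior. Recall that if independent variables in $[0,1]$ have means with a divergent sum, then their sum diverges almost surely.

**Claim 5.** *Let $B=\{x:\sum_{v\in T(x)}s_v=\infty\}$. Then $d(P,Q_\theta)\ge P(B)/4$ for $\Pi$-almost every $\theta$. Moreover, $P$ is in the TV support if and only if (S) and (H) hold.*

*Proof.* For $x\in B$, the sum $\sum_{v\in T(x)}h(p_v,\theta_v)$ diverges $\Pi$-almost surely. By Fubini's theorem, $D(\theta)\ge P(B)$ almost surely. Lemma 2 gives the first statement, so TV support implies (H). It also implies (S), because $\theta_v(j)=Q_\theta(vj)/Q_\theta(v)$ tends to $p_v(j)$ as $d(P,Q_\theta)\to0$.

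Conversely, assume (S) and (H), and fix $\epsilon>0$. We have

$$D(\theta)\le\sum_{|v|<m}P(v)h(p_v,\theta_v)+\mathbf E_{x\sim P}\min\Big\{1,\sum_{v\in T(x),\,|v|\ge m}h(p_v,\theta_v)\Big\}.$$

By (H) and Jensen's inequality, the prior mean of the second term tends to zero with $m$. For large $m$ that term is therefore below $\epsilon$ with positive probability. The first term is independent of it, and is below $\epsilon$ with positive probability by (S). Now apply Lemma 2. □

**Theorem 6.** *(i) On a tree of bounded degree, every tail-free posterior is consistent at every $P$ in the KL support.*

*(ii) Suppose that each node of depth $m$ has $k_m$ children, and $\sup_mk_m=\infty$. Then some tail-free prior has the uniform distribution in its KL support and is not consistent there, even in probability.*

*Proof.* (i) Pinsker's inequality and Claim 5 give (S). By the chain rule,

$$\mathrm{KL}(P\|Q_\theta)=\mathbf E_{x\sim P}\sum_{v\in T(x)}\mathrm{KL}(p_v\|\theta_v).$$

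If (K) failed, the Fubini argument of Claim 5, applied to $\min\{1,\mathrm{KL}(p_v\|\theta_v)\}$, would make this infinite for almost every $\theta$. So (K) holds and Theorem 4 applies.

(ii) Let $P$ split uniformly at every node. We will choose depths $m_1<m_2<\cdots$. At all other depths, $\theta_v$ is the uniform vector.

At depth $m_i$, write $K=k_{m_i}$ and $w=2^{-i-1}$. Fix $z\in\{-1,0,1\}^K$ with $\lfloor K/2\rfloor$ entries of each nonzero sign. The node prior has three components:

- with probability $w$, the uniform vector;
- with probability $1-2w$, the *tilted* vector $(1+wz)/K$;
- with probability $w$, a *rough* vector, which is a uniformly random permutation of $(1+z/2)/K$.

The expected divergence from uniform at such a node is $O(2^{-i})$. So the deep levels contribute arbitrarily little to $\mathrm{KL}(P\|Q_\theta)$ with positive probability. Independently, the finitely many nodes above them are all uniform with positive probability. Thus $P$ is in the KL support.

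Consider a node of depth $m_i$ with $N$ observations. The tilted vector has $h\ge cw^2$, for an absolute constant $c>0$. Its likelihood ratio therefore satisfies $\mathbf E\sqrt\ell\le e^{-cw^2N}$. Choose an integer $n_i\ge20$ so that $\Pr(\ell>w)\le1/10$ for all $N\ge n_i$ and all $K\ge2$.

For fixed $N$ and $K\to\infty$, the observations fall in distinct children with probability tending to one. The randomly permuted signs at those children converge in law to independent fair signs. So the average likelihood ratio of the rough vectors tends to $1$ in probability. Choose $m_i>m_{i-1}$ with $K$ so large that, for each $N\le3n_i$, this average is at least $1/2$ with probability at least $9/10$.

Let the sample size be $2n_i$ times the number of nodes of depth $m_i$. By Chebyshev's inequality, each such node has $n_i\le N_v\le3n_i$ with probability at least $9/10$. With probability at least $7/10$, its posterior then gives the rough component weight at least $(w/2)/(w/2+w+w)=1/5$. A rough vector has $h$ bounded below by an absolute constant. So $\mathbf E\int D\,d\Pi_n$ stays bounded away from zero along these sample sizes, and Lemma 2 finishes the proof. □

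### 4.3 Balanced Splits

In [3], balanced splits keep the tree shallow. Here they make the two prior errors comparable, which removes the need for KL support.

**Definition 7.** *A distribution $P$ is* eventually balanced *if, for $P$-almost every $x$, the numbers $\min_jp_v(j)$ have a positive lower limit as $v$ runs down $T(x)$.*

**Theorem 8.** *Let $P$ be eventually balanced. For every tail-free prior, the following are equivalent: (a) the posterior is consistent at $P$; (b) it is consistent at $P$ in probability; (c) $P$ is in the TV support.*

*Proof.* Assume (c). Claim 5 gives (S) and (H). By (1), along almost every path $r_v$ is eventually at most a fixed multiple of $s_v$. So (K) holds, and Theorem 4 gives (a). Clearly (a) implies (b).

Assume (b). The measure $\pi_v^n$ is carried by the support of $\pi_v$, and $\theta_v\to p_v$ as $d(P,Q_\theta)\to0$. So (S) holds.

Next, $P$ has no atoms, because the conditional probabilities along an atom tend to $1$. For any fixed sample, $P$-almost every path therefore has only finitely many nodes containing an observation. At its other nodes, $\pi_v^n=\pi_v$. The set $B$ of Claim 5 is thus the same for $\Pi_n$ as for $\Pi$, up to a null set. Applying that claim to $\Pi_n$ gives $\int d(P,Q_\theta)\,\Pi_n(d\theta)\ge P(B)/4$ for all $n$. Hence $P(B)=0$, which is (H), and (c) follows. □

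**Claim 9.** *On the binary tree there are a tail-free prior and a distribution $P$ in its TV support such that, almost surely, $\Pi_n\{d(P,Q_\theta)\ge1/4\}\ge1/2$ for all large $n$.*

*Proof.* Call the leftmost path the spine. At its node of depth $j\ge0$, let $P$ leave the spine with conditional probability $\epsilon_j=2^{-j-3}$. The spine then has mass at least $3/4$. Off the spine, both $P$ and the prior always go left.

Under the prior, the probability of leaving at depth $j$ equals $1/2$ with probability $\epsilon_j$. It equals $\epsilon_j$ with probability $\epsilon_j2^{-4^j}$, and is $0$ otherwise. Condition (S) holds, and $s_v\le2\epsilon_j$ at this node, so (H) holds too.

Let $4^{j-1}<n\le4^j$. By Borel–Cantelli, for all large $j$ one of the first $4^{j-1}$ observations leaves at depth $j$. The value $0$ then has likelihood zero. The value $1/2$ has likelihood at least $2^{-4^j}$, and the value $\epsilon_j$ has likelihood at most $1$. So the value $1/2$ has posterior probability at least one half. When it occurs, the spine has mass at most $1/2$. □

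## 5 Densities and Pólya Trees

Fix a base distribution $\mu$ whose conditional probabilities satisfy $\mu_v(j)\ge\kappa>0$ at every node. Lebesgue measure on the dyadic tree is the main example.

### 5.1 Consistency at Every Density

**Claim 10.** *If $P\ll\mu$, then $\sum_{v\in T(x)}h(p_v,\mu_v)<\infty$ for $P$-almost every $x$. In particular, $P$ is eventually balanced.*

*Proof.* Let $Q^m$ follow $P$ to depth $m$ and the conditional probabilities of $\mu$ afterwards. Its density is the conditional expectation of $dP/d\mu$ given the node of depth $m$. So $d(P,Q^m)\to0$ by martingale convergence. By Lemma 2, the set where the sum diverges has $P$-probability at most $4d(P,Q^m)$ for every $m$. □

**Theorem 11.** *Suppose that every $\pi_v$ has full support, and let $P\ll\mu$. The posterior is consistent at $P$ if and only if*

$$\sum_{v\in T(x)}\int\|q-\mu_v\|_2^2\,\pi_v(dq)<\infty\quad\text{for }P\text{-almost every }x.$$

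*In particular, the dyadic Pólya tree with $\mathrm{Beta}(a_m,a_m)$ splits is consistent at every density if $\sum_m1/a_m<\infty$, and at no density otherwise.*

*Proof.* Condition (S) is automatic. By Claim 10, Theorem 8 and Claim 5, consistency is equivalent to (H). Claim 10 and the triangle inequality for $\sqrt h$ let us replace $p_v$ by $\mu_v$ in (H). The first statement follows because

$$\tfrac18\|q-\mu_v\|_2^2\le h(\mu_v,q)\le\tfrac1{2\kappa}\|q-\mu_v\|_2^2.$$

For a $\mathrm{Beta}(a_m,a_m)$ split the integral equals $1/(4a_m+2)$. These numbers are summable exactly when the numbers $1/a_m$ are. □

The theorem covers densities that no argument based on KL support can reach. When $\sum_m1/a_m<\infty$, a Pólya tree draw $Q$ has a density $q$ with $\mathbf E\int q^2=\prod_m(1+1/(2a_m+1))<\infty$. If $P$ has density $f$, the variational formula for KL divergence gives

$$\int f\ln f\le2\,\mathrm{KL}(P\|Q)+\ln\int q^2.$$

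So a density with $\int f\ln f=\infty$ is at infinite divergence from almost every draw, although the posterior converges to it.

### 5.2 The Rate of the Canonical Tree

The customary parameters give consistency, but the posterior contracts slowly even at smooth densities.

**Theorem 12.** *Let $a_m=c(m+1)^2$ with $c>0$, and let $P$ have a positive Hölder continuous density $f$ on $[0,1]$. Then*

$$\mathbf E\int d(P,Q_\theta)\,\Pi_n(d\theta)=\Theta\big((\log n)^{-1/2}\big),$$

*with constants depending on $c$ and $f$.*

*Proof.* For the upper bound, use Theorem 1 with $m=\lfloor\frac12\log_2n\rfloor$. The vectors $p_v$ are bounded away from the boundary and approach $(1/2,1/2)$ geometrically in $|v|$. By (1), $r_v=O((|v|+1)^{-2})$, so $\eta_m=O(1/m)$.

At a node with $|v|<m$ and parameter $a=O(m^2)$, the Beta posterior has variance at most $1/(N_v+1)$. When $N_v\ge1$, its mean is within $a/(2a+N_v)$ of the empirical frequency. By (1), $\mathbf E[R_v\mid N_v]=O(m^2/(N_v+1))$. Since $\mathbf E[1/(N_v+1)]\le1/(nP(v))$, these nodes contribute $O(m^22^m/n)$ in total. The expected squared distance is therefore $O(1/\log n)$.

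For the lower bound, take $m=\lceil\log_2(2n\sup f)\rceil$. The cells of depth $m$ that contain no observation have total $P$-mass at least $1/2$. Let $\bar q$ and $\bar f$ be the histogram densities of a posterior draw and of $P$ at depth $2m$. At a point $x$ of an empty cell $v$,

$$\bar q(x)=2^mQ_\theta(v)\,M,\qquad M=\prod_{j=m}^{2m-1}(1+\zeta_j).$$

Here the $(1+\zeta_j)/2$ are $\mathrm{Beta}(a_j,a_j)$ variables, independent of one another and of $Q_\theta(v)$.

Let $\beta=\mathbf E|M-1|\le2$. For $u,y\ge0$, the quantity $\mathbf E|uM-y|$ is at least $|u-y|$ and at least $u\beta-|u-y|$. It is therefore at least $u\beta/2$. As $y\beta\le u\beta+2|u-y|$, it is also at least $y\beta/4$. Condition on $Q_\theta(v)$, take $y=\bar f(x)$, and integrate over the empty cells. This gives

$$\int d(P,Q_\theta)\,\Pi_n(d\theta)\ge\beta/16.$$

It remains to bound $\beta$. Let $S=\sum_j\zeta_j$. The $\zeta_j$ are symmetric, with $\mathbf E\zeta_j^2=1/(2a_j+1)$ and $\mathbf E\zeta_j^4\le3(\mathbf E\zeta_j^2)^2$. So $\mathbf ES^2=\Theta(1/m)$ and $\mathbf ES^4\le3(\mathbf ES^2)^2$. Hölder's inequality gives $\mathbf E|S|\ge\sqrt{\mathbf ES^2/3}$. By orthogonality,

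$$\mathbf E(M-1-S)^2=\prod_j(1+\mathbf E\zeta_j^2)-1-\mathbf ES^2=O(m^{-2}).$$

Thus $\beta=\Omega(m^{-1/2})$, as required. □
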